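\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Lmu}[1]{\mathrm{L}\mu^{#1}}
\newcommand{\GL}[1]{\mathrm{GL}^{#1}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\dual}{\mathrm{d}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\case}{\smallskip\noindent-- \emph{Case:} }

\title{First-Order Game Logic and Modal $\mu$-Calculus\\ with Finitely Many Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order game logic and first-order modal $\mu$-calculus are known to be equivalent, by translations that need an unbounded supply of constants or of fresh control variables.
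This paper determines how many control variables are needed when equality and quantifiers are available.
If every atomic transition overwrites some variable without reading it, as quantifiers do, none is needed: for every $k\geq1$ the $k$-variable fragments have the same expressive power, and their $k$-variable proof calculi have the same deductive power.
For arbitrary transitions on these $k$ variables, one control variable suffices, for formulas as well as for proofs.
The translations are computable, work uniformly over all structures and introduce no constants.

For every $k\geq1$ there is a signature with abstract transitions for which the one control variable cannot be avoided, even on finite structures with assignments and two distinct constants.
\end{abstract}

\section{Introduction}

The modal $\mu$-calculus \cite{Kozen83} describes recursion by named fixpoints $\mu X.\varphi$ and $\nu X.\varphi$, and a subformula may refer to any fixpoint that encloses it.
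Game logic \cite{Parikh83} has anonymous loops $\gamma^*$ instead, together with an operator ${}^\dual$ that exchanges the two players.
In the propositional case the names matter: game logic fits into the fragment of the $\mu$-calculus with two propositional variables, and no fixed number of propositional variables exhausts the $\mu$-calculus \cite{BGL07}.

Abou El Wafa and Platzer \cite{AP22,AP25} proved that this gap closes in the first-order case, for expressive as well as deductive power.
Their translation writes the name of the next fixpoint to be unfolded into the state.
It needs either a distinct constant for every propositional variable, or two distinct constants and a fresh control variable for every propositional variable.
Binary coding lowers the number of control variables, but leaves it unbounded.
Yet object variables are a basic resource of fixpoint logics \cite{KV96}.
They determine the dimension of the state space, and thereby the arity of all fixpoints.
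So it is natural to ask whether the equivalence survives when they are counted.

This paper shows that it does.
Write $\Lmu{k}$ and $\GL{k}$ for the fragments with $k\geq1$ object variables, equality and quantifiers.
Call a transition \emph{erasing} if it overwrites some variable without reading it.
Examples are quantifiers, monotone generalized quantifiers, and assignments $x:=\theta$ where $x$ does not occur in $\theta$.
There are three results.
\begin{enumerate}
\item If all transitions are erasing, then $\Lmu{k}$ and $\GL{k}$ are equi-expressive and their proof calculi are equi-potent (Theorems~\ref{thm:expr} and~\ref{thm:potent}).
\item For arbitrary transitions, $\Lmu{k}$ translates into $\GL{k+1}$, and so do its proofs (same theorems).
\item For every $k\geq 1$ there is a signature with abstract transitions in which $\Lmu{k}$ does not translate into $\GL{k}$ (Theorem~\ref{thm:lower}).
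\end{enumerate}
The first two results assume neither constants, nor deterministic assignments, nor anything about the size of the structure.
The translation is computable, but it is found by a search, and no explicit bound on its size is given.

The idea is to store a name not as a particular element, but as a definable property of an element relative to the current state.
The state space splits into two regions.
In one, a single variable can be given arbitrarily many mutually exclusive properties, and so it can hold any name.
The other region has only finitely many definable subsets, so fixpoints ought to be computable there by a bounded number of unfoldings.
The obstacle is that a fixpoint can move back and forth between the regions, and that its approximants need not be definable.
This is overcome by enclosing each fixpoint between a lower and an upper bound, which are correct for all parameters and coincide for definable ones.
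The argument is algebraic, so it applies to proofs as well as to structures.

\section{Preliminaries}

Fixpoints will be taken in partial orders that need not be complete.
For a monotone map $f$, write $\mu f$ for the least $u$ with $f(u)\leq u$ (the least \emph{pre-fixpoint}) and $\nu f$ for the greatest $u$ with $u\leq f(u)$ (the greatest \emph{post-fixpoint}), if these exist.
Both are fixpoints and depend monotonically on $f$.
The letter $\sigma$ stands for $\mu$ or $\nu$.
Two standard laws \cite{AN01} are needed in a form that keeps track of existence.
They are proved for $\mu$; for $\nu$ reverse the orders.

\begin{lemma}[Rolling]\label{lem:roll}
Let $e:U\to V$ and $g:V\to U$ be monotone.
If $\sigma(e\circ g)$ exists, then $\sigma(g\circ e)$ exists and equals $g(\sigma(e\circ g))$.
\end{lemma}
\begin{proof}
Let $m=\mu(e\circ g)$. Then $g(m)$ is a fixpoint of $g\circ e$.
If $g(e(u))\leq u$, then $e(u)$ is a pre-fixpoint of $e\circ g$. So $m\leq e(u)$ and $g(m)\leq u$.
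\end{proof}

In particular, if $f:V\to V$ takes all its values in $U\subseteq V$, it makes no difference whether $\sigma f$ is taken in $U$ or in $V$.

\begin{lemma}[Beki\v c]\label{lem:bekic}
Let $f:U\times V\to U$ and $g:U\times V\to V$ be monotone.
If $h(u)=\sigma v.g(u,v)$ exists for all $u$, and $u_0=\sigma u.f(u,h(u))$ exists, then $\sigma(f,g)$ exists and equals $(u_0,h(u_0))$.
\end{lemma}
\begin{proof}
The pair is a fixpoint.
If $(u,v)$ is a pre-fixpoint, then $h(u)\leq v$, so $f(u,h(u))\leq u$. Hence $u_0\leq u$ and $h(u_0)\leq v$.
\end{proof}

\section{Structures, Syntax and Semantics}

\begin{definition}
A \emph{signature} consists of a first-order signature with equality and a set of transition symbols.
Each transition symbol $a$ comes with a finite set $\var(a)$ of object variables.
It may be declared to \emph{erase} one of them, and is then called \emph{erasing}.
For every object variable $x$ there is the nondeterministic assignment $x:=*$, which has the single variable $x$ and erases it.
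\end{definition}

A \emph{structure} is a first-order structure with nonempty domain $A$, together with a monotone map $\dia a$ on $\mathcal P(A^{\var(a)})$ for each transition $a$.
If $a$ erases $x$, membership in $\dia a D$ must not depend on the value of $x$.
The map $\dia{x:=*}$ is always existential quantification.
The \emph{states} for the variables $x_1,\dots,x_n$ are the elements of $A^n$.
If $\var(a)\subseteq\{x_1,\dots,x_n\}$, then $\dia a$ acts on sets of states, separately for each value of the variables outside $\var(a)$.

A transition is \emph{relational} if $\dia aD$ is the set of states with a successor in $D$ under some relation.
Assignments $x:=\theta$ and differential equations are relational.
The definition also covers the atomic games of \cite{AP25}.

\subsection{Syntax of the Finite-Variable Fragments}

Let $n\geq1$.
Let $p$ range over $\top$, $\bot$ and the first-order literals, and $a$ over the transitions, whose variables are among $x_1,\dots,x_n$.

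\begin{definition}
The logic $\Lmu{n}$ consists of the formulas $\psi$ without free propositional variables $X$, and the logic $\GL{n}$ of the formulas $\varphi$, in the grammar
\begin{align*}
\psi&::=p\mid X\mid\psi\lor\psi\mid\psi\land\psi\mid\dia a\psi\mid[a]\psi\mid\mu X.\psi\mid\nu X.\psi\\
\varphi&::=p\mid\lnot\varphi\mid\varphi\lor\varphi\mid\dia\gamma\varphi\\
\gamma&::=a\mid{?\varphi}\mid\gamma\cup\gamma\mid\gamma;\gamma\mid\gamma^*\mid\gamma^\dual .
\end{align*}
\end{definition}

The \emph{dual} of $\psi$ exchanges $\lor$ with $\land$, $\dia a$ with $[a]$ and $\mu$ with $\nu$, negates the literals and keeps the propositional variables.
It serves as the negation of $\Lmu{n}$.
Write $\exists x$ and $\forall x$ for $\dia{x:=*}$ and $[x:=*]$, and $\bar x$ for $x_1,\dots,x_n$.
The games $\gamma\cap\delta$ and $\gamma^\times$ abbreviate $(\gamma^\dual\cup\delta^\dual)^\dual$ and $((\gamma^\dual)^*)^\dual$.
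Substitution renames bound propositional variables where necessary.

\subsection{Algebraic Semantics}

The following algebras cover both sets of states and formulas modulo provable equivalence.
The laws for quantifiers and equality are taken from cylindric algebra \cite{HMT71}.

\begin{definition}\label{def:algebra}
An \emph{$n$-algebra} is a Boolean algebra $\A$ with an element for each atomic formula, and a monotone operator $\dia a$ for each transition, in the variables $x_1,\dots,x_n$.
Write $d_{xy}$ for the element of $x=y$, and $[a]b$ for $\lnot\dia a\lnot b$.
The following laws are required for all $b,b'\in\A$.
\begin{align*}
&\text{(Q1)}&&\exists x\,\bot=\bot,\qquad b\leq\exists x\,b,\qquad\exists x(b\land\exists x\,b')=\exists x\,b\land\exists x\,b'\\
&\text{(Q2)}&&\exists x\exists y\,b=\exists y\exists x\,b\\
&\text{(E1)}&&d_{xy}=d_{yx},\qquad\exists x\,d_{xy}=\top\\
&\text{(E2)}&&\exists x(d_{xy}\land b)\leq\forall x(d_{xy}\to b)\quad\text{for distinct $x,y$}\\
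&\text{(V1)}&&\exists x\,p=p\quad\text{if $x$ does not occur in the atomic formula $p$}\\
&\text{(V2)}&&\exists x\dia a\exists x\,b=\dia a\exists x\,b\quad\text{if $x\notin\var(a)$}\\
&\text{(V3)}&&\exists x\dia ab=\dia ab\quad\text{if $a$ erases $x$}\\
&\text{(K)}&&\forall\bar y(b\to b')\land\dia ab\leq\dia ab'\quad\text{where $\bar y$ lists $\var(a)$}
\end{align*}
\end{definition}

An element $b$ is \emph{independent} of $x$ if $\exists x\,b=b$.
It is a standard consequence of (Q1) that these elements form a Boolean subalgebra, in which $\exists x\,b$ is the least element above $b$ and $\forall x\,b$ the greatest below $b$ \cite{HMT71}.
Let $\A_j$ be the set of elements independent of $x_{j+1},\dots,x_n$, so that $\A_n=\A$.
The elements of $\A_0$ are called \emph{global}.
By (Q2), $\exists\bar x\,b$ and $\forall\bar x\,b$ are global.
The algebra is \emph{simple} if $\A_0=\{\bot,\top\}$.

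\emph{Expressions over $\A$} are built like $\mu$-calculus formulas, possibly with free propositional variables, but with arbitrary elements of $\A$ as \emph{coefficients} in place of literals.
The value $t(\Omega)$ of an expression under a valuation $\Omega$ of the propositional variables in $\A$ is defined recursively, with $\mu$ and $\nu$ read as least pre-fixpoint and greatest post-fixpoint in $\A$.
An expression is \emph{total} if these exist for all its subexpressions under all valuations.
Total expressions are monotone, and totality is preserved by duals and substitution.
When the other propositional variables are fixed, $t(Y)$ denotes the value at $X=Y$.

A game with elements of $\A$ as tests denotes a map on $\A$:
\begin{gather*}
a(Y)=\dia aY,\qquad(?b)(Y)=b\land Y,\qquad(\gamma\cup\delta)(Y)=\gamma(Y)\lor\delta(Y),\\
(\gamma;\delta)(Y)=\gamma(\delta(Y)),\qquad\gamma^\dual(Y)=\lnot\gamma(\lnot Y),\qquad\gamma^*(Y)=\mu Z.(Y\lor\gamma(Z)).
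\end{gather*}
Call $\A$ a \emph{game algebra} if all these least pre-fixpoints exist.
Then every $\GL{n}$-formula has a value in $\A$, where $\dia\gamma\varphi$ is evaluated by applying $\gamma$ to the value of $\varphi$.
A \emph{subalgebra} of a game algebra is a Boolean subalgebra $\B$ that contains the atomic formulas and is closed under all games with tests in $\B$.
The values of the $\GL{n}$-formulas form a subalgebra.

For every structure, $\mathcal P(A^n)$ is a game algebra in which all expressions are total.
The values of formulas in it are their usual semantics.

Two routine lemmas on global elements are proved in Appendix~\ref{app:proofs}.

\begin{lemma}[Relativization]\label{lem:rel}
If $c$ is global and $t$ is total, then $c\land t(Y)\leq t(c\land Y)$. Consequently:
\begin{enumerate}
\item if $c\land t(Y)\leq Y$, then $\lnot c\lor Y$ is a pre-fixpoint of $t$;
\item if $c\land Y\leq t(Y)$, then $c\land Y$ is a post-fixpoint of $t$.
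\end{enumerate}
\end{lemma}

\begin{lemma}[Quotients]\label{lem:quot}
Let $\Uc\subseteq\A_0$ be nonempty and closed under $\land$.
Identify $b$ and $b'$ if $c\land b=c\land b'$ for some $c\in\Uc$.
The quotient $\A/\Uc$ is an $n$-algebra.
The image of a total expression is total, and the quotient map commutes with its evaluation.
\end{lemma}

\section{Equi-Expressivity}

\subsection{From Games to Fixpoints}

The standard translation ${}^\sharp:\GL{n}\to\Lmu{n}$ keeps literals and propositional connectives and sets $(\dia\gamma\varphi)^\sharp\equiv\gamma^\sharp(\varphi^\sharp)$.
Here $\gamma^\sharp$ has one free propositional variable $X$ and is given by
\begin{gather*}
a^\sharp\equiv\dia aX,\qquad(?\varphi)^\sharp\equiv\varphi^\sharp\land X,\qquad(\gamma\cup\delta)^\sharp\equiv\gamma^\sharp\lor\delta^\sharp,\\
(\gamma;\delta)^\sharp\equiv\gamma^\sharp(\delta^\sharp),\qquad(\gamma^*)^\sharp\equiv\mu Z.(X\lor\gamma^\sharp(Z)),
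\end{gather*}
and $(\gamma^\dual)^\sharp$ is the dual of $\gamma^\sharp$.
No object variables are added.
Two propositional variables suffice, because $\gamma^\sharp(Z)$ can be written by exchanging $X$ and $Z$ \cite{Pauly01}.

The same clauses apply to games with tests in an $n$-algebra $\A$, and they repeat the semantics of games.
So, by induction, $\A$ is a game algebra iff all expressions $\gamma^\sharp$ are total, and then ${}^\sharp$ preserves values.
By Lemma~\ref{lem:quot}, quotients $\A/\Uc$ of game algebras are game algebras, and images of subalgebras are subalgebras.

\subsection{Registers}

From now on write $z$ for $x_n$.
It will be the control variable.

\begin{definition}
A \emph{register of size $N$ on} $R\in\A_{n-1}$ is a sequence of pairwise disjoint elements $\rho_1,\dots,\rho_N$ with $\exists z\,\rho_i=R$ for all $i$.
\end{definition}

In any state of $R$, the game $z:=*;?\rho_i$ stores the number $i$, and the tests $?\rho_i$ read it.
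Registers need not exist everywhere, as a structure with nothing but equality shows.
But they exist outside a region with only finitely many definable subsets.

\begin{lemma}[Decomposition]\label{lem:decomp}
Every simple $n$-algebra $\B$ has an element $P\in\B_{n-1}$ such that only finitely many elements of $\B_{n-1}$ lie below $P$, and there are registers of every size on $\lnot P$.
\end{lemma}
\begin{proof}
For $j=0,\dots,n-1$ construct $P_j\in\B_j$ such that only finitely many elements of $\B_j$ lie below $P_j$, and there are registers of every size on $\lnot P_j$.
By simplicity $P_0=\top$ is as required, with all $\rho_i=\bot$.

Suppose $P_j$ is given, $j<n-1$, and write $x$ for $x_{j+1}$.
The element $P_j$ is the join of finitely many atoms of $\B_j$.
Call such an atom \emph{thin} if only finitely many elements of $\B_{j+1}$ lie below it.
Let $P_{j+1}$ be the join of the thin atoms.
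Only finitely many elements of $\B_{j+1}$ lie below $P_{j+1}$.
Registers on disjoint elements combine by componentwise joins.
So it remains to find a register of any size $N$ on an atom $C\leq P_j$ that is not thin.

An infinite Boolean algebra has $N$ pairwise disjoint nonzero elements.
Choose such $C_1,\dots,C_N\in\B_{j+1}$ below $C$.
Then $\exists x\,C_i$ is a nonzero element of $\B_j$ below $C$, so it equals $C$.
Put $\rho_i=\exists x(d_{xz}\land C_i)$.
Since $C_i$ is independent of $z$, the laws (Q1), (Q2) and (E1) give
\[
\exists z\,\rho_i=\exists x(C_i\land\exists z\,d_{xz})=\exists x\,C_i=C.
\]
For $i\neq l$, the laws (E2) and (Q1) give
\[
\rho_i\land\rho_l\leq\exists x(d_{xz}\land C_i)\land\forall x(d_{xz}\to C_l)\leq\exists x(C_i\land C_l)=\bot.
\]
Finally take $P=P_{n-1}$.
\end{proof}

For the next two lemmas, fix a game algebra $\A$ and a simple subalgebra $\B$.
Choose $P$ for $\B$ by Lemma~\ref{lem:decomp}, and put
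\[
R=\lnot P,\qquad\Fc=\{S\in\B_{n-1}:S\leq P\}.
\]
The set $\Fc$ is finite, although $\A_{n-1}$ may have infinitely many elements below $P$.
An expression is \emph{controlled} if its coefficients are in $\B$ and each of its fixpoint subexpressions has the form $\sigma X.(R\land\exists z\,s)$.
For controlled expressions, the loops of \cite{AP22} work with a register in place of constants.

\begin{lemma}[Controlled expressions]\label{lem:control}
Every controlled expression is total in $\A$, and its values under valuations in $\B$ lie in $\B$.
\end{lemma}
\begin{proof}
Let $X_1,\dots,X_N$ be all propositional variables of the expression, free or bound.
Take a register $\rho_1,\dots,\rho_N\in\B$ on $R$.
Let $\delta_i$ be the game $z:=*;?\rho_i$, so that $\delta_i(Y)=\exists z(\rho_i\land Y)$.
For a valuation $\Omega$, a set $J\subseteq\{1,\dots,N\}$ and $Y\in\A$, let $\Omega_{J,Y}$ be $\Omega$ with $X_j$ changed to $\delta_j(Y)$ for all $j\in J$.

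The claim is that every subexpression $t$ is total, and that for all $\Omega$ and $J$ there is a game $\gamma$ with
\[
\gamma(Y)=t(\Omega_{J,Y})\quad\text{for all }Y\in\A,
\]
whose tests are in $\B$ if $\Omega$ is a valuation in $\B$.
The lemma follows with $J=\emptyset$ and $Y=\top$.
The proof is by induction on $t$.

\case a coefficient $b$, or $X_j$ with $j\notin J$ and $\Omega(X_j)=b$. Take $?b;(?\bot)^\dual$.

\case $X_j$ with $j\in J$. Take $\delta_j$.

\case $\lor$, $\land$, $\dia a$ or $[a]$. From the games for the arguments form $\gamma_1\cup\gamma_2$, $\gamma_1\cap\gamma_2$, $a;\gamma_1$ or $a^\dual;\gamma_1$, respectively.

\case $\sigma X_i.s$.
All values of $s$ lie in $M=\{U\in\A_{n-1}:U\leq R\}$.
Let $\beta$ be the game for $s$, $\Omega$ and $J\cup\{i\}$. It maps $\A$ into $M$.
Let $\gamma$ be $\delta_i;\lambda$, where
\[
\lambda\equiv(?\rho_i;\beta)^*;?\lnot\rho_i\ \text{ if }\sigma=\mu,\qquad
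\lambda\equiv((?\rho_i)^\dual;\beta)^\times;(?\lnot\rho_i)^\dual\ \text{ if }\sigma=\nu.
\]
Fix $Y$ and define $e:M\to\A$ by $e(U)=(\rho_i\land U)\lor(\lnot\rho_i\land Y)$.
In both cases the semantics of games gives $\lambda(Y)=\sigma(e\circ\beta)$.
For $U\in M$ and $j\neq i$, the register properties give
\[
\delta_i(e(U))=R\land U=U,\qquad\delta_j(e(U))=\delta_j(Y).
\]
Hence $\beta(e(U))$ is the value of $s$ under $\Omega_{J,Y}$ with $X_i$ changed to $U$.
By Lemma~\ref{lem:roll} and the remark after it, $t(\Omega_{J,Y})$ exists and equals $\beta(\lambda(Y))$.
Taking $J=\emptyset$ shows that $t$ is total.
Finally,
\[
\gamma(Y)=\delta_i(\lambda(Y))=\delta_i(e(\beta(\lambda(Y))))=\beta(\lambda(Y)).\qedhere
\]
\end{proof}

\subsection{Bounding Fixpoints From Both Sides}

The next step removes the restriction of fixpoints to $R$.

\begin{definition}
An expression is \emph{narrow} if each of its fixpoint subexpressions has the form $\sigma X.\exists z\,s$.
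A game algebra is \emph{admissible} if all narrow expressions over it are total.
\end{definition}

On $P$, a least fixpoint is bounded from below by finitely many unfoldings.
It is bounded from above by guessing a pre-fixpoint in $\Fc$ and checking the guess with quantifiers.
Both bounds are correct for arbitrary parameters from $\A$, which is what allows fixpoints to be nested.

\begin{lemma}[Two-sided approximation]\label{lem:approx}
Suppose that $\B=\A$ or that $\A$ is admissible.
Then every narrow expression $t$ with coefficients in $\B$ is total, and there are controlled expressions $t^-$ and $t^+$ such that
\begin{enumerate}
\item $t^-\leq t\leq t^+$ under all valuations in $\A$, and
\item $t^-=t^+$ under all valuations in $\B$.
\end{enumerate}
In particular, the values of $t$ under valuations in $\B$ lie in $\B$.
\end{lemma}
\begin{proof}
The last statement follows from the others by Lemma~\ref{lem:control}.
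The proof is by induction on $t$.
Coefficients and propositional variables are their own bounds, and ${}^\pm$ commutes with connectives and modalities.
It remains to treat $t\equiv\sigma X.s$.
Since $s$ begins with $\exists z$, so do $s^-$ and $s^+$.
With a new propositional variable $S$, define the controlled expressions
\[
\Phi_\pm(S)\equiv(P\land S)\lor\sigma X.\bigl(R\land s^\pm((P\land S)\lor X)\bigr),\qquad
\Psi_\pm(S)\equiv P\land s^\pm(\Phi_\pm(S)).
\]
They are total by Lemma~\ref{lem:control}.
The fixpoint equation for $X$ says $R\land\Phi_\pm(S)=R\land s^\pm(\Phi_\pm(S))$. Thus
\begin{equation}\label{eq:split}
s^\pm(\Phi_\pm(S))=\Psi_\pm(S)\lor(R\land\Phi_\pm(S)).
\end{equation}

Suppose for a moment that $S$ and the free propositional variables of $t$ have values in $\B$.
The two displayed fixpoints in $\Phi_-(S)$ and $\Phi_+(S)$ then lie in $\B$ by Lemma~\ref{lem:control}.
Their defining maps agree on $\B$ by the induction hypothesis.
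So each of the two is a fixpoint of the other's map, and by extremality they are equal.
Moreover, the values of $\Psi_\pm$ lie below $P$ and are independent of $z$. Hence:
\begin{equation}\label{eq:agree}
\text{under valuations in $\B$, $\ \Phi_-=\Phi_+$ and $\Psi_-=\Psi_+$ on $\Fc$, and $\Psi_\pm(\Fc)\subseteq\Fc$.}
\end{equation}
Let $h=|\Fc|$, and write $\Psi^h$ for the $h$-fold substitution of $\Psi$ into itself.

\case $\sigma=\mu$. Define the controlled expressions
\[
t^-\equiv\Phi_-(\Psi_-^h(\bot)),\qquad
t^+\equiv\bigwedge_{S\in\Fc}\bigl(\exists\bar x(\Psi_+(S)\land\lnot S)\lor\Phi_+(S)\bigr).
\]
Consider any valuation in $\A$.

First, $t^-$ lies below every pre-fixpoint $Y$ of $s$.
Indeed $s^-(Y)\leq Y$.
If $S\leq Y$, then $R\land Y$ is a pre-fixpoint of $X\mapsto R\land s^-((P\land S)\lor X)$.
So $\Phi_-(S)\leq Y$, and $\Psi_-(S)\leq s^-(Y)\leq Y$.
Iterating from $S=\bot$ gives $t^-\leq Y$.

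Second, $t^+$ is a pre-fixpoint of $s$.
For $S\in\Fc$ put $Y=\Phi_+(S)$ and $c=\lnot\exists\bar x(\Psi_+(S)\land\lnot S)$.
Then $c$ is global and $c\land\Psi_+(S)\leq S\leq Y$.
By \eqref{eq:split}, $c\land s(Y)\leq c\land s^+(Y)\leq Y$.
So the conjunct $\lnot c\lor Y$ is a pre-fixpoint of $s$ by Lemma~\ref{lem:rel}.
A finite meet of pre-fixpoints is a pre-fixpoint.
In particular $t^-\leq t^+$.

Now let the valuation be in $\B$.
By \eqref{eq:agree}, the increasing sequence $\Psi_-^j(\bot)$ stays in $\Fc$.
So $S=\Psi_-^h(\bot)$ satisfies $\Psi_+(S)=\Psi_-(S)=S$.
The conjunct of $t^+$ for this $S$ is $\Phi_+(S)=\Phi_-(S)=t^-$.
Hence $t^-=t^+$.

If $\B=\A$, this common value is the least pre-fixpoint of $s$ under every valuation, so $t$ is total.
Otherwise $t$ is total by admissibility.
In either case the first two observations give $t^-\leq t\leq t^+$.

\case $\sigma=\nu$. Define
\[
t^+\equiv\Phi_+(\Psi_+^h(P)),\qquad
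t^-\equiv\bigvee_{S\in\Fc}\bigl(\forall\bar x(\lnot S\lor\Psi_-(S))\land\Phi_-(S)\bigr).
\]
Let $Y\leq s(Y)$, so that $Y\leq s^+(Y)$.
If $P\land Y\leq S$, then $R\land Y$ is a post-fixpoint of $X\mapsto R\land s^+((P\land S)\lor X)$.
So $Y\leq\Phi_+(S)$ and $P\land Y\leq\Psi_+(S)$.
Iterating from $S=P$ gives $Y\leq t^+$.

For $S\in\Fc$ put $Y=\Phi_-(S)$ and $c=\forall\bar x(\lnot S\lor\Psi_-(S))$.
Then $c\land S\leq\Psi_-(S)$, so $c\land Y\leq s^-(Y)\leq s(Y)$ by \eqref{eq:split}.
By Lemma~\ref{lem:rel} each disjunct $c\land Y$, and hence $t^-$, is a post-fixpoint of $s$.

Under a valuation in $\B$, the decreasing sequence $\Psi_+^j(P)$ in $\Fc$ is stationary from $j=h$ on.
By \eqref{eq:agree} the disjunct for $S=\Psi_+^h(P)$ equals $t^+$.
Conclude as in the previous case.
\end{proof}

The bounds depend on the simple algebra $\B$.
An ultrafilter argument glues them together.

\begin{proposition}[Closure]\label{prop:closure}
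\leavevmode
\begin{enumerate}
\item Every simple game algebra is admissible.
\item Let $\B$ be any subalgebra of an admissible algebra $\A$. If a narrow expression has its coefficients in $\B$ and no free propositional variables, then its value lies in $\B$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first part is Lemma~\ref{lem:approx} with $\B=\A$.

For the second part, let $v$ be the value.
The set $I=\{c\in\B_0:c\land v\in\B\}$ is an ideal of $\B_0$.
Suppose $\top\notin I$, and choose an ultrafilter $\Uc$ of $\B_0$ disjoint from $I$.
Let $\pi:\A\to\A/\Uc$ be the quotient map.
Every narrow expression over $\A/\Uc$ is the image of one over $\A$, so $\A/\Uc$ is admissible by Lemma~\ref{lem:quot}.
Its subalgebra $\pi(\B)$ is simple, because for $b\in\B$ either $\exists\bar x\,b$ or its complement lies in $\Uc$.
Lemmas~\ref{lem:quot} and~\ref{lem:approx} give $\pi(v)\in\pi(\B)$.
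So $c\land v=c\land b$ for some $c\in\Uc$ and $b\in\B$.
Then $c\in I$, a contradiction.
Hence $\top\in I$, that is, $v\in\B$.
\end{proof}

\subsection{From Fixpoints to Games}

Fix $k\geq1$ and $n$ such that
\begin{equation}\label{eq:H}
\text{$n=k+1$,\quad or\quad $n=k$ and every transition is erasing.}\tag{H}
\end{equation}
If $n=k+1$, fixpoints are narrow because $z$ is unused.
If $n=k$, every transition frees some variable, and the value of $z$ can be kept there while $z$ serves as control variable.

\begin{lemma}[Narrowing]\label{lem:narrow}
Assume \eqref{eq:H}, and let $\A$ be an admissible $n$-algebra.
\begin{enumerate}
\item $\A_k$ is a $k$-algebra in which all expressions are total.
\item The value in $\A_k$ of any $\psi\in\Lmu{k}$ is the value in $\A$ of some $\GL{n}$-formula.
\item If $\psi\in\Lmu{k}$ is total in $\A$, then its values in $\A$ and in $\A_k$ agree.
\end{enumerate}
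\end{lemma}
\begin{proof}
By (V1) and (V2), $\A_k$ is a $k$-algebra.
The claim is that each expression $t$ over this $k$-algebra is total in $\A_k$, and agrees under valuations in $\A_k$ with a narrow expression $t^\circ$ evaluated in $\A$.
The only additional coefficients of $t^\circ$ are $\top$, $\bot$ and equalities.
This gives the first part.
The second follows by Proposition~\ref{prop:closure}, applied to the subalgebra of values of $\GL{n}$-formulas.
The claim is proved by induction on $t$.
The map ${}^\circ$ commutes with everything except fixpoints, so let $t\equiv\sigma X.s$.

\case $n=k+1$.
Take $t^\circ\equiv\sigma X.\exists z\,s^\circ$, which is total by admissibility.
Its body maps $\A$ into $\A_k$ and agrees with $s$ on $\A_k$.
The remark after Lemma~\ref{lem:roll} gives the claim.

\case $n=k$.
The expression $s^\circ$ is a combination, by $\land$ and $\lor$, of coefficients, propositional variables, and expressions $v_1,\dots,v_r$ that begin with a modality or a fixpoint operator.
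For each $j$ there is a variable $y_j$ of which all values of $v_j$ are independent.
For a modality this is (V3), and for a narrow fixpoint $y_j$ is $z$.
If $y_j$ is $z$, put $u_j\equiv\exists z\,v_j$ and $w_j(U)\equiv U$.
Otherwise put
\[
u_j\equiv\exists z(d_{y_jz}\land v_j),\qquad w_j(U)\equiv\exists y_j(d_{y_jz}\land U).
\]
In both cases $w_j(u_j)=v_j$.
In the second case this holds because $d_{y_jz}\land u_j=d_{y_jz}\land v_j$ by (E2), and $\exists y_j(d_{y_jz}\land v_j)=v_j$ by (Q1) and (E1).

Obtain $K(U_1,\dots,U_r)$ from the combination by replacing each $v_j$ with $w_j(U_j)$, and the remaining occurrences of $X$ with $\bot$ if $\sigma=\mu$ and with $\top$ if $\sigma=\nu$.
Write $u=(u_1,\dots,u_r)$.
Boolean reasoning gives
\[
\lnot Y\land s(Y)=\lnot Y\land K(u(Y))\ \text{ if }\sigma=\mu,\qquad
Y\land s(Y)=Y\land K(u(Y))\ \text{ if }\sigma=\nu.
\]
So $s$ and $K\circ u$ have the same pre-fixpoints if $\sigma=\mu$, and the same post-fixpoints if $\sigma=\nu$.

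Now solve the system $U_j=u_j(K(U_1,\dots,U_r))$ by eliminating one unknown at a time with Lemma~\ref{lem:bekic}.
The body of each fixpoint introduced in this way is a substitution instance of some $u_j$, so it begins with $\exists z$.
These fixpoints are therefore narrow, and exist by admissibility.
Thus $\sigma(u\circ K)$ exists in $\A^r$, and its components are given by narrow expressions.
By Lemma~\ref{lem:roll}, $\sigma X.s$ exists and equals $K(\sigma(u\circ K))$.
Take this expression as $t^\circ$.

\smallskip
The third part is trivial for $n=k$.
For $n=k+1$ it suffices, by induction on subformulas, to show $\sigma f\in\A_k$ whenever $f:\A\to\A$ is monotone, $f(\A_k)\subseteq\A_k$, and $\sigma f$ exists.
If $m=\mu f$, then $f(\forall z\,m)$ is independent of $z$ and below $m$, hence below $\forall z\,m$. So $m\leq\forall z\,m$.
If $m=\nu f$, then dually $\exists z\,m\leq f(\exists z\,m)$, so $\exists z\,m\leq m$.
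\end{proof}

\begin{proposition}[Uniform translation]\label{prop:flat}
Assume \eqref{eq:H}.
From $\psi\in\Lmu{k}$ one can compute $\psi^\flat\in\GL{n}$ such that, for every admissible $n$-algebra $\A$, the value of $\psi^\flat$ in $\A$ is the value of $\psi$ in $\A_k$.
The formula $\psi^\flat$ uses only the symbols of $\psi$, equality and nondeterministic assignments.
\end{proposition}
\begin{proof}
Restrict the signature to these symbols.
This suffices, because forgetting symbols preserves admissibility.

Suppose that for each $\chi\in\GL{n}$ there is an admissible algebra $\A^\chi$ in which $\chi$ does not have the required value.
The product of all $\A^\chi$ is admissible, since operators and extremal fixpoints in a product are computed componentwise.
In the product no $\chi$ has the required value, contradicting Lemma~\ref{lem:narrow}.
So a single $\chi$ works for all admissible algebras.

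Least pre-fixpoints and greatest post-fixpoints are first-order definable in the language of $n$-algebras.
Hence the admissible algebras have a computable first-order axiomatization.
Besides Definition~\ref{def:algebra}, it has one existence axiom for each game and each narrow expression, in which tests, coefficients and arguments are universally quantified.
That $\chi$ has the required value is a first-order sentence computable from $\psi$ and $\chi$.
By G\"odel's completeness theorem, a search through all pairs of a formula $\chi$ and a first-order proof finds a $\chi$ for which this sentence follows from the axioms.
Let $\psi^\flat$ be the first one found.
\end{proof}

\begin{theorem}[Equi-expressivity]\label{thm:expr}
Let $k\geq1$.
\begin{enumerate}
\item If every transition is erasing, then $\Lmu{k}$ and $\GL{k}$ are equi-expressive.
\item For every signature, each $\Lmu{k}$-formula is equivalent to a $\GL{k+1}$-formula.
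\end{enumerate}
In both cases the translations are computable, introduce no constants, and preserve the semantics in all structures.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:flat} and the third part of Lemma~\ref{lem:narrow} to $\mathcal P(A^n)$.
The translation from $\GL{k}$ into $\Lmu{k}$ is ${}^\sharp$.
\end{proof}

In particular $\psi$ is equivalent to $\psi^{\flat\sharp}$, which has only two propositional variables.
So for erasing transitions the hierarchy of propositional variables collapses inside each $\Lmu{k}$.

\begin{example}[Graphs]
The propositional $\mu$-calculus over a graph with edge relation $E$ embeds into $\Lmu{2}$ with quantifiers as the only transitions, by reading $\Diamond\psi$ as $\exists y(E(x,y)\land\exists x(x=y\land\psi))$.
So each of its formulas is expressible in $\GL{2}$, including those that separate it from propositional game logic.
The two variables used to follow an edge also hold all control information.
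\end{example}

\section{Proof Calculi}

\subsection{Finite-Variable Calculi}

The rules and the axioms for fixpoints and games are those of \cite{AP22}.
The first-order axioms given there rely on substitution and fresh variables.
They are replaced by the laws of Definition~\ref{def:algebra}, read as axiom schemes with $\to$ for $\leq$ and $\leftrightarrow$ for $=$, which stay within $n$ variables.
Both calculi have these schemes, all propositional tautologies and modus ponens.
The calculus for $\Lmu{n}$ adds
\[
\mu X.\psi\leftrightarrow\psi(\mu X.\psi),\qquad
\frac{\varphi\to\psi}{\dia a\varphi\to\dia a\psi},\qquad
\frac{\psi(\varphi)\to\varphi}{(\mu X.\psi)\to\varphi}.
\]
The calculus for $\GL{n}$ adds
\begin{gather*}
\dia{?\psi}\varphi\leftrightarrow\psi\land\varphi,\qquad
\dia{\gamma\cup\delta}\varphi\leftrightarrow\dia\gamma\varphi\lor\dia\delta\varphi,\qquad
\dia{\gamma;\delta}\varphi\leftrightarrow\dia\gamma\dia\delta\varphi,\\
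\dia{\gamma^\dual}\varphi\leftrightarrow\lnot\dia\gamma\lnot\varphi,\qquad
\dia{\gamma^*}\varphi\leftrightarrow\varphi\lor\dia\gamma\dia{\gamma^*}\varphi,\\
\frac{\varphi\to\psi}{\dia\gamma\varphi\to\dia\gamma\psi},\qquad
\frac{(\psi\lor\dia\gamma\varphi)\to\varphi}{\dia{\gamma^*}\psi\to\varphi}.
\end{gather*}
Write $T\vdash_{\Lmu{n}}\psi$ and $T\vdash_{\GL{n}}\varphi$ for derivability from a set $T$ of additional axioms, where every line of the derivation belongs to the indicated logic.
Any further axioms for equality or for interpreted transitions can be placed in $T$.

A formula \emph{holds} in an algebra if its value is $\top$.
The next lemma is the usual Lindenbaum construction, which is carried out in Appendix~\ref{app:proofs}.

\begin{lemma}[Algebraic completeness]\label{lem:lind}
\leavevmode
\begin{enumerate}
\item $T\vdash_{\Lmu{n}}\psi$ iff $\psi$ holds in every $n$-algebra in which all expressions are total and $T$ holds.
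\item $T\vdash_{\GL{n}}\varphi$ iff $\varphi$ holds in every game algebra in which $T$ holds, iff $\varphi$ holds in every simple game algebra in which $T$ holds.
\end{enumerate}
\end{lemma}

In particular both calculi are sound for structures.

\subsection{Transferring Proofs}

\begin{theorem}[Equi-potency]\label{thm:potent}
Let $k\geq1$. Let $n=k+1$, or let $n=k$ and every transition be erasing.
For all $\psi\in\Lmu{k}$, $T\subseteq\Lmu{k}$, $\varphi\in\GL{k}$ and $T'\subseteq\GL{k}$:
\begin{enumerate}
\item $\vdash_{\Lmu{n}}\psi\leftrightarrow\psi^{\flat\sharp}$ \ and \ $\vdash_{\GL{n}}\varphi\leftrightarrow\varphi^{\sharp\flat}$;
\item $T\vdash_{\Lmu{k}}\psi\ \Longrightarrow\ T^\flat\vdash_{\GL{n}}\psi^\flat\ \Longrightarrow\ T\vdash_{\Lmu{n}}\psi$;
\item $T'\vdash_{\GL{k}}\varphi\ \Longrightarrow\ (T')^\sharp\vdash_{\Lmu{k}}\varphi^\sharp\ \Longrightarrow\ T'\vdash_{\GL{n}}\varphi$.
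\end{enumerate}
In particular, for $n=k$ both translations preserve and reflect provability.
\end{theorem}
\begin{proof}
An $n$-algebra $\A$ in which all expressions are total is admissible.
In it, $\psi^{\flat\sharp}$ has the value of $\psi^\flat$.
By Proposition~\ref{prop:flat} and Lemma~\ref{lem:narrow}, this is the value of $\psi$ in $\A_k$ and in $\A$.
A simple game algebra $\A$ is admissible by Proposition~\ref{prop:closure}.
In it, $\varphi^{\sharp\flat}$ has the value that $\varphi^\sharp$ has in $\A_k$.
Since $\varphi^\sharp$ is total in $\A$, this is the value of $\varphi$ by Lemma~\ref{lem:narrow}.
Lemma~\ref{lem:lind} now gives the first part.

Suppose $T\vdash_{\Lmu{k}}\psi$, and let $T^\flat$ hold in a simple game algebra $\A$ for $n$ variables.
Then $T$ holds in $\A_k$, where all expressions are total.
So $\psi$ holds in $\A_k$, and $\psi^\flat$ holds in $\A$.
By Lemma~\ref{lem:lind}, $T^\flat\vdash_{\GL{n}}\psi^\flat$.

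For any number of variables ${}^\sharp$ preserves provability.
This follows from Lemma~\ref{lem:lind}, because an algebra in which all expressions are total is a game algebra, and ${}^\sharp$ preserves values.
So the first implications in parts 2 and 3 hold.
For the second implications, apply ${}^\sharp$ and ${}^\flat$, respectively, and use the first part on the assumptions and the conclusion.
\end{proof}

\section{Necessity of One Control Variable}

A transition that is not erasing may need all $k$ variables at once, which leaves no room for control information.
The lower bound transfers the following theorem of Berwanger, Gr\"adel and Lenzi \cite{BGL07}: for every $r$, some formula of the propositional modal $\mu$-calculus is not equivalent over Kripke structures to any formula with at most $r$ propositional variables.
The task is to make quantifiers and assignments useless.

\begin{theorem}[Optimality]\label{thm:lower}
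Let $k\geq1$ and $r\geq2$.
There are a signature and a formula $\psi\in\Lmu{k}$ with the following properties.
The signature consists of constants $0,1$, all deterministic and nondeterministic assignments, and finitely many predicates and abstract transitions.
Over finite structures with $0\neq1$ and relational transitions, $\psi$ is not equivalent to any $\Lmu{k}$-formula with at most $r$ propositional variables.
In particular, it is not equivalent to any $\GL{k}$-formula.
\end{theorem}
\begin{proof}
The last statement follows because ${}^\sharp$ needs only two propositional variables.
Let $\psi_0$ be the formula from \cite{BGL07} for $r$.
Obtain $\psi$ from it by reading each proposition $p$ as $p(x_1,\dots,x_k)$, and each action $a$ as a transition with $\var(a)=\{x_1,\dots,x_k\}$.

\emph{The structures.}
Let $K$ be a finite Kripke structure, and identify its set of worlds with $\mathbb Z/N\mathbb Z$.
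The structure $\mathfrak A_K$ has the domain $\{0,1\}\sqcup(\mathbb Z/N\mathbb Z\times\{1,\dots,k\})$.
A $k$-tuple is \emph{proper} if its entries are distinct and different from $0$ and $1$.
Its \emph{color} is then the sum of their first components.
Every color occurs.
The predicate $p$ holds of the proper tuples whose color satisfies $p$ in $K$.
The transition $a$ relates two states iff both are proper and their colors are $a$-related in $K$.
For these predicates and transitions, the color map is a bisimulation from the proper states onto $K$.
So $\psi$ is true at a proper state iff $\psi_0$ is true at its color.

\emph{Assignments forget the color.}
The \emph{equality type} of a state records which of $x_1,\dots,x_k,0,1$ are equal.
Call two states \emph{similar} if they have the same equality type and, if proper, the same color.
An atomic formula $p(\theta_1,\dots,\theta_k)$ is false everywhere unless the $\theta_i$ are a permutation of the variables, and then it is equivalent to $p(x_1,\dots,x_k)$.
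So similar states satisfy the same literals.

The assignments $x_i:=x_i$ can be deleted from formulas and are disregarded.
For every other assignment, the set of similarity classes of successors of a state depends only on the equality type of that state.
For a deterministic assignment this holds because the successor is not proper.
For $x_i:=*$, every equality type compatible with the other $k-1$ entries is reached.
If the proper type is among them, every color is reached, because there are $k$ elements with each first component.

Hence similarity is a bisimulation for all transitions.
Since all proper states have the same equality type, it follows that an $\Lmu{k}$-formula beginning with an assignment modality has the same truth value at all proper states.

\emph{Removing assignments.}
Suppose $\chi\in\Lmu{k}$ has at most $r$ propositional variables and is equivalent to $\psi$ in all $\mathfrak A_K$.
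The \emph{closure} of a subformula occurrence is obtained by successively replacing its free propositional variables with the fixpoint formulas that bind them.
In the evaluation game for $\chi$, the verifier has a winning strategy from an occurrence and a state if the closure is true at that state, and the falsifier has one otherwise \cite{BW18}.

Fix $K$.
Replace every outermost occurrence in $\chi$ that begins with an assignment modality by $\top$ or $\bot$, according to the truth value of its closure at the proper states of $\mathfrak A_K$.
This preserves the truth value of $\chi$ at proper states.
Indeed, a play from a proper state stays among proper states until it reaches a replaced occurrence.
A winning strategy of either player only reaches positions won by that player.
So it still wins when the play is stopped at the replaced occurrences.

On proper states, each remaining literal is equivalent to $\top$, $\bot$, $p(x_1,\dots,x_k)$ or the negation of the latter.
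This yields a formula $\chi_K$ of the propositional modal $\mu$-calculus that has at most $r$ propositional variables and agrees with $\psi_0$ at all worlds of $K$.

Only finitely many formulas $\chi_K$ can arise from $\chi$.
Let $K_m$ be the disjoint union of all Kripke structures with at most $m$ worlds, up to isomorphism, in the finite vocabulary of $\psi_0$.
One formula equals $\chi_{K_m}$ for infinitely many $m$.
It agrees with $\psi_0$ on all finite Kripke structures.
Since every satisfiable formula of the propositional modal $\mu$-calculus has a finite model \cite{Kozen88}, it is equivalent to $\psi_0$.
This contradicts the choice of $\psi_0$.
\end{proof}

\section{Related Work}

The closest work is that of Abou El Wafa and Platzer.
They proved equi-expressivity and equi-potency with an unbounded supply of object variables \cite{AP22}, and extended both to atomic games \cite[Theorems 5.5 and 5.10]{AP25}.
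The loops in Lemma~\ref{lem:control} and the formulation of Theorem~\ref{thm:potent} by provable round trips are theirs.
Their translation is explicit, and its semantic correctness in \cite{AP22} does not need quantifiers, which are assumed here as in \cite{AP25}.
In the propositional case they closed the gap by adding sabotage to game logic \cite{AP24}. The translation from that logic into the $\mu$-calculus has been formalized by Xu, Abou El Wafa and Brieger \cite{XAB27}.

Replacing jumps by loops with auxiliary variables goes back to B\"ohm and Jacopini \cite{BJ66}.
The simultaneous induction lemma \cite{Moschovakis74} similarly spends constants and additional arity.
Finite-variable fixpoint logics and arity hierarchies have been studied by Kolaitis and Vardi \cite{KV96} and by Grohe \cite{Grohe96}.
That fixpoints converge quickly when there are few $k$-variable types is a classical observation \cite{AV95,DLW95}.
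Lemmas~\ref{lem:decomp} and~\ref{lem:approx} localize it to one region of the state space and use the abundance of types elsewhere as storage.

Moving a value through another variable, as in Lemma~\ref{lem:narrow}, is the substitution operator of cylindric algebra, where the reduction to simple algebras is also standard \cite{HMT71}.
Replacing unguarded occurrences by $\bot$ or $\top$ in the same lemma is the guarded transformation \cite{Kozen83}.
For $\mu$-calculi over algebras that are not complete, see Santocanale \cite{Santocanale08}.

\section{Conclusion}

With equality and quantifiers, the equivalence of first-order game logic and first-order modal $\mu$-calculus needs no constants and at most one control variable.
With erasing transitions it holds in each finite-variable fragment, semantically and deductively.
With abstract transitions the one control variable is necessary in general.
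Two questions are not settled here: how large the translation has to be, and whether the control variable is necessary when all transitions are assignments.

\begin{thebibliography}{99}
\bibitem{AV95} S. Abiteboul and V. Vianu. Computing with first-order logic. \emph{J. Comput. Syst. Sci.} 50(2), 1995.
\bibitem{AP22} N. Abou El Wafa and A. Platzer. First-order game logic and modal $\mu$-calculus. arXiv:2201.10012, 2022.
\bibitem{AP24} N. Abou El Wafa and A. Platzer. Complete game logic with sabotage. In \emph{LICS}, 2024.
\bibitem{AP25} N. Abou El Wafa and A. Platzer. Differential equations as fixpoints and games. arXiv:2504.03495, 2025.
\bibitem{AN01} A. Arnold and D. Niwi\'nski. \emph{Rudiments of $\mu$-Calculus}. North-Holland, 2001.
\bibitem{BGL07} D. Berwanger, E. Gr\"adel and G. Lenzi. The variable hierarchy of the $\mu$-calculus is strict. \emph{Theory Comput. Syst.} 40(4), 2007.
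\bibitem{BJ66} C. B\"ohm and G. Jacopini. Flow diagrams, Turing machines and languages with only two formation rules. \emph{Commun. ACM} 9(5), 1966.
\bibitem{BW18} J. Bradfield and I. Walukiewicz. The mu-calculus and model checking. In \emph{Handbook of Model Checking}. Springer, 2018.
\bibitem{DLW95} A. Dawar, S. Lindell and S. Weinstein. Infinitary logic and inductive definability over finite structures. \emph{Inf. Comput.} 119(2), 1995.
\bibitem{Grohe96} M. Grohe. Arity hierarchies. \emph{Ann. Pure Appl. Logic} 82(2), 1996.
\bibitem{HMT71} L. Henkin, J. D. Monk and A. Tarski. \emph{Cylindric Algebras, Part I}. North-Holland, 1971.
\bibitem{KV96} P. G. Kolaitis and M. Y. Vardi. On the expressive power of variable-confined logics. In \emph{LICS}, 1996.
\bibitem{Kozen83} D. Kozen. Results on the propositional $\mu$-calculus. \emph{Theor. Comput. Sci.} 27(3), 1983.
\bibitem{Kozen88} D. Kozen. A finite model theorem for the propositional $\mu$-calculus. \emph{Studia Logica} 47(3), 1988.
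\bibitem{Moschovakis74} Y. N. Moschovakis. \emph{Elementary Induction on Abstract Structures}. North-Holland, 1974.
\bibitem{Parikh83} R. Parikh. Propositional game logic. In \emph{FOCS}, 1983.
\bibitem{Pauly01} M. Pauly. \emph{Logic for Social Software}. PhD thesis, University of Amsterdam, 2001.
\bibitem{Santocanale08} L. Santocanale. Completions of $\mu$-algebras. \emph{Ann. Pure Appl. Logic} 154(1), 2008.
\bibitem{XAB27} J. Xu, N. Abou El Wafa and M. Brieger. Formalizing game and fixpoint logics: Translations and a generalized Bekic principle. In \emph{CPP}, 2027. arXiv:2612.42284.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rel}]
Let $c\land\Omega$ be the valuation $X\mapsto c\land\Omega(X)$.
By monotonicity, the inequality follows from $c\land t(\Omega)\leq t(c\land\Omega)$, which is proved by induction on $t$.
Coefficients, propositional variables and connectives are immediate.

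\case modalities.
Since $c$ is global, it lies below both $\forall\bar y(b\to(c\land b))$ and $\forall\bar y(\lnot(c\land b)\to\lnot b)$.
So (K) gives $c\land\dia ab\leq\dia a(c\land b)$ and $c\land[a]b\leq[a](c\land b)$.
Now use the induction hypothesis.

\case $t\equiv\mu X.s$.
Display the value of $X$ as the first argument of $s$, and put $W=t(c\land\Omega)$.
By the induction hypothesis,
\[
c\land s(\lnot c\lor W,\Omega)\leq s(c\land W,c\land\Omega)\leq W.
\]
So $\lnot c\lor W$ is a pre-fixpoint of $s(\cdot,\Omega)$, and $t(\Omega)\leq\lnot c\lor W$.

\case $t\equiv\nu X.s$.
Put $W=t(\Omega)$.
Then $c\land W=c\land s(W,\Omega)\leq s(c\land W,c\land\Omega)$, so $c\land W\leq t(c\land\Omega)$.

\smallskip
For the first consequence, $c\land t(\lnot c\lor Y)\leq c\land t(c\land Y)\leq c\land t(Y)\leq Y$.
For the second, $c\land Y\leq c\land t(Y)\leq t(c\land Y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quot}]
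The identification is a Boolean congruence.
If $c\land b=c\land b'$, then $c\land\dia ab\leq\dia a(c\land b)\leq\dia ab'$ by Lemma~\ref{lem:rel}, and symmetrically.
So it respects the operators.
Monotonicity and the laws of Definition~\ref{def:algebra} can be written as equations, and pass to the quotient.

Let $\pi$ be the quotient map, and proceed by induction on a total expression.
Only $\sigma X.s$ needs attention.
By the induction hypothesis, $\pi(\sigma X.s)$ is a fixpoint of the image of $s$.
Let $\sigma=\mu$.
If $\pi(s(Y))\leq\pi(Y)$, then $c\land s(Y)\leq Y$ for some $c\in\Uc$.
By Lemma~\ref{lem:rel}, $\mu X.s\leq\lnot c\lor Y$, so $\pi(\mu X.s)\leq\pi(Y)$.
Let $\sigma=\nu$.
If $\pi(Y)\leq\pi(s(Y))$, then $c\land Y\leq s(Y)$ for some $c\in\Uc$.
By Lemma~\ref{lem:rel}, $c\land Y\leq\nu X.s$, so $\pi(Y)\leq\pi(\nu X.s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lind}]
The axioms hold in the respective algebras and the rules preserve holding, by the definition of the semantics.
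For the converses, take the formulas of the logic modulo equivalence provable from $T$.
By the common axioms and the monotonicity rule, their classes $\|\varphi\|$ form an $n$-algebra.
A formula is provable from $T$ iff its class is $\top$.

For $\Lmu{n}$, show by induction that every expression is total, and that its value is the class of the formula obtained by substituting representatives for its coefficients and free propositional variables.
For $\mu X.s$, the unfolding axiom says that this class is a pre-fixpoint of $s$, and the fixpoint rule says that it is the least one.
Greatest fixpoints follow by duality.

For $\GL{n}$, show by simultaneous induction that a formula evaluates to its class and that a game $\gamma$ denotes $\|\varphi\|\mapsto\|\dia\gamma\varphi\|$.
Each game constructor is covered by its axiom, together with the fixpoint rule in the case of repetition.
So the classes form a game algebra $\A$.

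It remains to pass to a simple algebra.
If $\|\varphi\|\neq\top$, then $\exists\bar x\lnot\|\varphi\|$ is a nonzero global element.
Choose an ultrafilter $\Uc$ of $\A_0$ containing it.
Then $\A/\Uc$ is a simple game algebra in which $T$ holds and $\bot\neq\top$.
The formula $\exists\bar x\lnot\varphi$ holds there, so $\varphi$ does not.
\end{proof}

\end{document}
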